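# Deep Fill Probabilities Are NP-Hard to Compute under Spread-Dependent Order Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far semi-analytical formulas for fill probabilities can be carried into the depth of a limit order book. We work in the spread-dependent queueing model of Lokin and Yu, and consider the probability that an order $d$ ticks from the opposite best quote is executed before that quote moves. The rate tables are part of the input. They lie within an arbitrary fixed factor $K>1$ of a Cont–Stoikov–Talreja model whose arrival rate at distance $\delta$ is of order $\delta^{-\alpha}$. For every $\alpha>0$, we show that $b$ digits of the fill probability cannot be computed in time polynomial in $b$ and the input, unless $\mathrm P=\mathrm{NP}$. For $\alpha<1$, it is NP-hard even to approximate the probability within a factor $\exp(d^{1-\alpha-\varepsilon})$, and the exponent $1-\alpha$ is optimal. For $\alpha\ge1$, simulation gives a fully polynomial randomized approximation scheme. Finally, if the rates behind the best quotes do not depend on the spread, an explicit recursion gives $b$ digits in polynomial time at every depth.

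## 1 Introduction

An execution algorithm that posts passive orders must choose a price level for each of them. A deeper level offers a better price and a smaller chance of trading. Comparing the levels requires their fill probabilities, and since these are often very small, the relative error of an estimate is what matters.

One line of work prescribes the dependence on depth directly, usually as an exponential function (Guéant et al. 2012). Another estimates it from data, by survival analysis (Lo et al. 2002) or with neural networks (Arroyo et al. 2024). A third derives it from a queueing model of the book. Cont et al. (2010) use Laplace transforms to compute fill probabilities at the best quotes, with rates that depend on the distance to the opposite quote. Huang et al. (2015) study execution probabilities when the rates also react to queue sizes.

The closest work to ours is Lokin and Yu (2024). They allow general state-dependent rates and calibrate a specification, Model III, in which the arrival and cancellation rates at every level depend on the spread. They obtain semi-analytical expressions at the best quote and, using an approximation for the opposite queue, one level behind it. They also state that the method extends to arbitrary depth, with increasingly complicated expressions. This leaves open whether a better method could keep the computation manageable.

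In this paper, we show that no method can do so in the worst case, unless $\mathrm P=\mathrm{NP}$, and we identify the rates responsible. Throughout, the input is a book together with Model III tables that lie within a fixed factor $K>1$ of a reference model of Cont et al. (2010). The reference arrival rates are of order $\delta^{-\alpha}$, and the reference cancellation rates are eventually constant. The order lies $d$ ticks from the opposite quote and must be filled before that quote moves. Our contributions are the following.

- For $\alpha<1$ and every $\varepsilon>0$, approximation within a factor $\exp(d^{1-\alpha-\varepsilon})$ is NP-hard, even when each level starts with one order (Proposition 4). A factor $\exp(Cd^{1-\alpha})$ is attainable (Proposition 2). The estimate $\alpha=0.52$ of Cont et al. (2010) lies in this range.
- For $\alpha\ge1$, there is a fully polynomial randomized approximation scheme (Proposition 2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold for such a scheme is therefore exactly $\alpha=1$.
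- For every $\alpha>0$, evaluation to a prescribed number of digits is NP-hard (Proposition 5). This applies to any proposed formula, whatever transforms or special functions it uses.
- If the rates behind the best quotes do not depend on the spread, such evaluation takes polynomial time at every depth (Proposition 1). This covers the model of Cont et al. (2010), and allows spread dependence at and between the quotes.

To our knowledge, neither a complexity lower bound nor a polynomial-time high-precision method at arbitrary depth was known for these models. Gamarnik (2007) proves undecidability results for other queueing systems, with much more freedom in the transition rules.

Several ingredients come from earlier work. The description of deep queues conditionally on the quote history appears in Šmíd (2016). The link between rare events in modulated infinite-server queues and extremal paths of the environment is developed by Jansen et al. (2016). We encode cliques by the theorem of Motzkin and Straus (1965), which Gurvits and Olshevsky (2009) used to prove hardness for switched systems. Our recursion adapts the completion-time decomposition for priority queues (Gaver 1962). The extrapolation in Appendix A is a form of stepwise analytic continuation, whose loss of digits is analyzed by Trefethen (2020).

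Section 2 describes the model and the order flows used in the lower bounds. Section 3 collects preliminary estimates. Section 4 states and proves the main results, and Section 5 concludes. The appendices prove the auxiliary lemmas.

## 2 Limit Order Book Model

### 2.1 Dynamics Seen by a Deep Order

In Model III, orders have unit size and follow price and time priority. When the spread is $S$, limit orders arrive at distance $\delta$ from the opposite best quote at rate $\lambda(\delta,S)$. Each order resting there is cancelled at rate $\theta(\delta,S)$, and market orders arrive at rate $\mu(S)$. Both sides use the same tables.

An agent holds a buy order $d\ge2$ ticks below the best ask and never cancels it. Let $A\ge1$ be the size of the best ask queue. For $\delta<d$, let $X_\delta$ be the number of bids at distance $\delta$ from the ask. Let $X_d\ge1$ be the agent's position in its own queue. Then $S=\min\{\delta:X_\delta>0\}$. Until the ask moves, these variables form a Markov chain with the following transitions.

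| Transition | Rate |
|---|---|
| $X_\delta\to X_\delta+1$, for $\delta<d$ | $\lambda(\delta,S)$ |
| $X_\delta\to X_\delta-1$, for $\delta\le d$ | $\theta(\delta,S)(X_\delta-\mathbf 1_{\{\delta=d\}})+\mu(S)\mathbf 1_{\{\delta=S\}}$ |
| $A\to A+1$ | $\lambda(S,S)$ |
| $A\to A-1$ | $\theta(S,S)A+\mu(S)$ |
| Sell limit order inside the spread | $\Lambda_S:=\sum_{\delta<S}\lambda(\delta,S)$ |

The order is filled when $X_d$ reaches zero. The ask moves when $A$ reaches zero or a sell order arrives inside the spread. Let $\zeta$ be the first time that the order is filled or the ask moves, and put

$$
P:=\mathbb P[\text{the order is filled at time }\zeta].
$$

We also consider the probability $P^\circ\le P$ of a fill before the ask moves and before any bid arrives inside the spread. For an order at the best bid or one tick behind it, this is the event treated in Section 4 of Lokin and Yu (2024). Our hardness results hold for both probabilities.

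### 2.2 Admissible Order Flows

Fix $\alpha>0$ and a *reference flow* of positive rational rates $\ell_\delta,\vartheta_\delta,\mu_0$ such that:

- $\ell_\delta$ is nonincreasing and computable in time polynomial in $\delta$;
- $\delta^\alpha\ell_\delta$ is bounded above and below by positive constants;
- $\vartheta_\delta=1$ for all large $\delta$.

Up to rounding and the choice of time unit, this is the model of Cont et al. (2010) with an eventually constant cancellation rate. Lokin and Yu call it Model I.

Fix also $K>1$. Tables are *admissible* if

$$
\frac{\lambda(\delta,S)}{\ell_\delta},\quad \frac{\theta(\delta,S)}{\vartheta_\delta},\quad \frac{\mu(S)}{\mu_0}\ \in[1/K,K]\qquad(1\le\delta,S\le d).
$$

An *input* consists of admissible rational tables and an initial state, with queue sizes written in unary. We write

$$
N:=d+A(0)+\sum_{\delta\le d}X_\delta(0),\qquad L_d:=\sum_{\delta\le d}\ell_\delta,\qquad \underline\theta:=\min_\delta\vartheta_\delta/K.
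$$

Positive constants $c,C$ depend only on the reference flow and $K$, and may change from line to line. An estimate $\hat P$ is *within a factor* $F$ of $P$ if $1/F\le\hat P/P\le F$.

### 2.3 Order Flows Built from a Graph

Consider a graph on $\{1,\dots,n\}$ with edge set $E\neq\emptyset$ and clique number $\omega$. We always take $n$ large, so that in particular $\vartheta_\delta=1$ and $\ell_\delta\le1$ for $\delta>n$. Choose a positive multiple $m$ of $n$, a depth $d>m+1$, and a rational $\eta\in(0,1/2]$ with $1+2\eta\le K$.

Call levels $1,\dots,m$ the *front* and levels $m+1,\dots,d-1$ *deep*. Label each spread $S\le m$ by the vertex $v(S)\equiv S\pmod n$, and put $v(S)=0$ for $S>m$. A *type* is a pair $(e,B)$ with $e\in E$ and $B\subseteq e$. Assign the $4|E|$ types cyclically to the deep levels. For a deep level $\delta$ of type $(e,B)$, set

$$
\theta(\delta,S)=1+\eta\,\mathbf 1_{\{v(S)\in B\}},\qquad
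\lambda(\delta,S)=\ell_\delta\bigl(1+2\eta\,\mathbf 1_{\{B=e,\ v(S)\in e\}}\bigr).\tag{1}
$$

All other rates keep their reference values. We call these admissible tables a *graph flow*.

**Remark 1.** A graph flow differs from the reference flow only at entries with $\delta>S$. The two flows therefore give the same law for the next mid-price move, and the same probability of a fill at the best quote before that move.

## 3 Preliminaries on Spread-Dependent Queues

### 3.1 Lifetime of the Opposite Quote

Cancellations prevent the best ask from staying in place for long. The following lemma is proved in Appendix B.

**Lemma 1.** *For admissible tables,*

$$
\mathbb P[\zeta>t]\le\mathbb E[A(t);\,\zeta>t]\le CA(0)e^{-ct}.
$$

*The same bound holds if all arrival rates $\lambda$ are multiplied by a number in $[0,1]$.*

### 3.2 Deep Queues Conditional on the Front

In a graph flow, the rates of the front and of sell market orders do not depend on the spread. We can therefore construct the front and the Poisson stream of sell market orders first, for all $t\ge0$. Let $\mathcal F$ be their entire history. Let $Z(t)$ be the first occupied front level, or $m+1$ if the front is empty.

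Given $\mathcal F$, let deep orders arrive as independent Poisson processes with intensities $\lambda(\delta,Z(t))$. Give each deep order, including each initial one, an independent cancellation time with hazard rate $\theta(\delta,Z(t))$. Call an order *live* from its arrival to its cancellation time, even if it is executed in between. The deep book consists of the live orders that have not been executed.

Level $d$ and the ask side are then constructed with further independent randomness. The deep rates are the same for all $S>m$, so this construction gives the correct law up to $\zeta$.

For a measurable path $z:[0,\infty)\to\{1,\dots,m+1\}$, define

$$
\Psi(z):=\sum_{m<\delta<d}\int_0^\infty\lambda(\delta,z(u))\exp\Bigl(-\int_0^u\theta(\delta,z(s))\,ds\Bigr)du.\tag{2}
$$

Put $z_t(u)=Z(t-u)$ for $u\le t$, and $z_t(u)=m+1$ for $u>t$. For $r\le t$, consider the deep orders that arrive in $(t-r,t]$ and are live at time $t$. Given $\mathcal F$, their number is Poisson, and its mean is $\Psi(z_t)$ with the outer integral restricted to $[0,r]$.

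To evaluate $\Psi$, write

$$
g(x):=\sum_{\{i,j\}\in E}x_ix_j,\qquad \nu:=1-\frac1\omega,\qquad M:=\sum_{m<\delta<d}\ell_\delta .
$$

The theorem of Motzkin and Straus (1965) states that

$$
g(x)\le\frac\nu2\Bigl(\sum_i x_i\Bigr)^2\qquad\text{for all }x\in[0,\infty)^n,\tag{3}
$$

with equality when $x$ is constant on a maximum clique and zero elsewhere.

**Lemma 2.** *Let $x_i(u)$ be the time in $[0,u]$ during which $v(z(\cdot))=i$. Then, with the exponential taken coordinatewise,*

$$
\Bigl|\Psi(z)-M+\frac{M}{4|E|}\int_0^\infty e^{-u}g\bigl(1-e^{-\eta x(u)}\bigr)du\Bigr|\le4n^2.
$$

*Proof.* Fix $e=\{i,j\}$ and put $p_i(u)=e^{-\eta x_i(u)}$. After division by $\ell_\delta$, the integrals in (2) for $B=\emptyset,\{i\},\{j\}$ are $1$, $\int e^{-u}p_i\,du$ and $\int e^{-u}p_j\,du$.

For $B=e$, let $a(u)=\mathbf 1_{\{v(z(u))\in e\}}$. The function $(1+\eta a)e^{-u}p_ip_j$ is minus the derivative of $e^{-u}p_ip_j$, so its integral is one. Hence

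$$
\int_0^\infty(1+2\eta a)e^{-u}p_ip_j\,du=2-\int_0^\infty e^{-u}p_ip_j\,du.
$$

The four integrals thus sum to $4-\int e^{-u}(1-p_i)(1-p_j)\,du$, and each lies in $[0,2]$.

The types are assigned cyclically and $\ell_\delta$ is nonincreasing. The sum of $\ell_\delta$ over any one type is therefore within $\ell_{m+1}\le1$ of $M/(4|E|)$. Summing over types gives the claim, with error at most $8|E|\le4n^2$. $\square$

## 4 Fill Probabilities at Arbitrary Depth

We first give the two positive results. We then prove the lower bounds that delimit them.

### 4.1 Flows without Spread Dependence behind the Quotes

**Proposition 1.** *Consider inputs in which, for each $\delta$, the rates $\lambda(\delta,S)$ and $\theta(\delta,S)$ are constant over $S<\delta$. Then $P$ and $P^\circ$ can be computed with absolute error at most $2^{-b}$, deterministically and in time polynomial in $b$ and the input length.*

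*Proof.* **(i) A recursion over levels.** Fix $H\ge N$ and suppress arrivals at queues of size $H$. Let $\rho_j$ be the first time that levels $1,\dots,j$ are all empty, so that $\rho_d$ is the fill time. Before $\rho_j$, the deeper levels do not affect $(A,X_1,\dots,X_j)$.

We describe $\rho_j$ by an $H\times H$ matrix of densities. Its $(a,a')$ entry is the density of $\rho_j$, given $A(0)=a$, on the event that the ask has not moved and $A(\rho_j)=a'$. Let $F_j^x(t)$ be this matrix when initially $S=j$ and $X_j=x\ge1$.

While $S<j$, the hypothesis makes level $j$ a birth–death process independent of the ask and the earlier levels. Let $\pi_j(t;x,y)$ be its transition function. Define

$$
\mathcal T_j^xF:=\pi_j(\cdot\,;x,0)F+\sum_{y=1}^H\bigl(\pi_j(\cdot\,;x,y)F\bigr)*F_j^y,\tag{4}
$$

where $*$ is convolution in time. Suppose that $F$ describes $\rho_{j-1}$ from a state with $S<j$ and $X_j=x$. By the strong Markov property at $\rho_{j-1}$, the matrix $\mathcal T_j^xF$ describes $\rho_j$ from that state. With $s=S(0)$, the defective density $f$ of the fill time is therefore the sum of row $A(0)$ of

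$$
\mathcal T_d^{X_d(0)}\cdots\mathcal T_{s+1}^{X_{s+1}(0)}F_s^{X_s(0)}.\tag{5}
$$

Let $r_j^\pm(x)$ be the birth and death rates of level $j$ when $S=j$ and $X_j=x$. Let $\Gamma_j$ be the generator of the ask queue at spread $j$, killed when the ask moves. Conditioning on the first transition gives $F_j^x(0)=\mathbf 1_{\{x=1\}}r_j^-(1)I$ and

$$
\begin{aligned}
(F_j^x)'={}&\bigl(\Gamma_j-(r_j^+(x)+r_j^-(x)+\Lambda_j)I\bigr)F_j^x+r_j^+(x)F_j^{x+1}+r_j^-(x)F_j^{x-1}\\
&+\sum_{i<j}\lambda(i,j)\,\mathcal T_j^x\mathcal T_{j-1}^0\cdots\mathcal T_{i+1}^0F_i^1,
\end{aligned}\tag{6}
$$

where $F_j^0=F_j^{H+1}=0$. The last sum accounts for bids placed inside the spread. For $P^\circ$, we omit it.

**(ii) Solving the recursion.** Derivatives at zero satisfy

$$
(uv)^{(k)}=\sum_{l\le k}\binom kl u^{(l)}v^{(k-l)},\qquad (u*v)^{(k)}=\sum_{l<k}u^{(l)}v^{(k-1-l)}.
$$

The derivatives of $\pi_j$ are entries of powers of its generator. Thus (6) expresses the derivatives of order $k+1$ of the $F_j^x$ through derivatives of order at most $k$. Proceeding by increasing $j$ and $k$, we obtain the first $J$ Taylor coefficients of $f$ in a number of arithmetic operations polynomial in $d,H,J$.

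Each density in (5) and (6) is an absorption density of a finite chain whose generator has row-sum norm at most $R:=CdH$. If $D$ is a common denominator of the rates, its $k$th derivative at zero is a multiple of $D^{-k-1}$ of absolute value at most $R^{k+1}$. Exact rational arithmetic therefore takes polynomial time.

**(iii) Truncation.** By Lemma 1, some integer $T=O(b+\log N)$ satisfies $\mathbb P[\zeta>T]\le2^{-b-2}$. The probability that some queue receives more than $H-N$ arrivals by time $T$ is at most $de^{CT}2^{-(H-N)}$. This is at most $2^{-b-2}$ for some $H=N+O(b+\log N)$. Hence $\int_0^Tf$ is within $2^{-b-1}$ of the desired probability.

Integrating the first $J=\lceil2eRT\rceil+b+1$ terms of the Taylor series adds an error of at most $\sum_{k>J}(RT)^k/k!\le2^{-J}\le2^{-b-1}$. $\square$

### 4.2 Approximation by Simulation

We now allow spread dependence at every level.

**Proposition 2.** *Every input satisfies*

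$$
P\ge N^{-C}e^{-CL_d}.\tag{7}
$$

*Moreover, there are randomized algorithms with success probability at least $3/4$ that estimate $P$:*

1. *for $\alpha\ge1$, within a factor $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$;*
2. *for $\alpha<1$, within a factor $\exp(Cd^{1-\alpha})$, in polynomial time.*

*Proof.* With probability at least $c/N$, the first transition is a bid arrival at distance one. Mark this bid and one order at the best ask, and put $T=\underline\theta^{-1}\log(2N)$. With probability at least $e^{-CT}$, no market order arrives and neither marked order is cancelled during the next $T$ units of time.

On this event the spread stays at one, and the other orders evolve as independent infinite-server queues. With probability at least $1/2$, all the unmarked initial orders other than the agent's are cancelled. Independently, the number of new orders remaining at the end is Poisson with mean at most $CL_d$. So only the marked orders and the agent's order remain with probability at least $\frac12e^{-CL_d}$. The next two transitions are then sell market orders with probability at least $(c/d)^2$, and the second fills the agent. This proves (7).

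The number of transitions up to $\zeta$ is at most $N+1$ plus twice the number of arrivals. By Lemma 1, its mean is at most $N+1+Cd\,\mathbb E\zeta\le CN^2$. Let $p$ be the right side of (7), and let $\varepsilon\le1$. Stopping the jump chain after $O(N^2/(\varepsilon p))$ steps changes the fill probability by at most $\varepsilon P/8$. By Chebyshev's inequality, the average of $O(1/(\varepsilon^2p))$ such runs is within a factor $1+\varepsilon$ of $P$ with probability at least $7/8$. The rational transition probabilities can be sampled with exponentially small error using polynomially many random bits.

For $\alpha\ge1$ we have $L_d\le C\log d$, which gives the first claim. For $\alpha<1$ we have $L_d\le Cd^{1-\alpha}$. If $N\le\exp(d^{1-\alpha})$, the estimate $1$ suffices by (7). Otherwise, $1/p$ is polynomial in $N$ and we simulate. $\square$

### 4.3 Hardness of Approximation for $\alpha<1$

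When $\alpha<1$, a deep fill requires a large volume of bids to be absent at one moment. The chance of this depends on the recent path of the spread. In a graph flow, cycling through the labels of a maximum clique is nearly optimal, and this determines the fill probability closely enough to reveal $\omega$.

**Proposition 3.** *Let $\alpha<1$, let $n$ be sufficiently large, and suppose that $d^{1-\alpha}\ge n^{24}$. Take the graph flow with*

$$
\eta=n^{-3},\qquad m=n^5\lceil\log_2d\rceil,
$$

*and start from $A=X_1=\dots=X_d=1$. Put $\gamma=\eta^2/(4|E|)$. Then, for $p\in\{P,P^\circ\}$,*

$$
\Bigl|\log p+M-\gamma M\Bigl(1-\frac1\omega\Bigr)\Bigr|\le\frac{C\gamma M}{n^3}.\tag{8}
$$

*Proof.* Write $\Psi_*=M(1-\gamma\nu)$. For large $n$ we have $m\le d/2$, so $cd^{1-\alpha}\le M\le d$. Also, $\gamma\ge n^{-8}/2$ and

$$
n^{22}\log^2d\le d^{11(1-\alpha)/12}\log^2d\le CM.
$$

It follows that

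$$
n^2+m^2+\sqrt M\log d\le CMn^{-11}\le C\gamma Mn^{-3}.\tag{9}
$$

Since $P^\circ\le P$, it suffices to bound $P$ from above and $P^\circ$ from below.

**(i) Upper bound on $P$.** For every path $z$ we have $\sum_ix_i(u)\le u$. By (3),

$$
g\bigl(1-e^{-\eta x(u)}\bigr)\le\eta^2g(x(u))\le\eta^2\nu u^2/2.
$$

Lemma 2 therefore gives

$$
\Psi(z)\ge\Psi_*-4n^2.\tag{10}
$$

Fix $t\ge0$. Let $W_t$ count the deep orders that arrive in $[t-\log d,t]$ and are live at time $t+1/d$, where initial orders are regarded as arriving at time zero. Given $\mathcal F$, this is a sum of independent Poisson and Bernoulli variables. We claim that

$$
\mathbb E[W_t\mid\mathcal F]\ge e^{-2/d}\bigl(\Psi(z_t)-2\bigr)\ge\Psi_*-5n^2.\tag{11}
$$

If $t>\log d$, the part $u>\log d$ of (2) contributes at most $2M/d\le2$. If $t\le\log d$, the part $u>t$ contributes

$$
\sum_{m<\delta<d}\ell_\delta\exp\Bigl(-\int_0^t\theta(\delta,Z(s))\,ds\Bigr).
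$$

As $\ell_\delta\le1$, this is at most the conditional mean number of initial deep orders live at $t$. In both cases, survival from $t$ to $t+1/d$ has probability at least $e^{-2/d}$. This proves the first inequality in (11). The second follows from (10) and $\Psi\le2d$.

Let $J_t$ count the sell market orders in $[\max(0,t-\log d),\,t+1/d]$. It is Poisson and $\mathcal F$-measurable. If the agent is filled during $(t,t+1/d]$, then every order counted by $W_t$ has been executed, so $W_t\le J_t$. With $\xi=M^{-1/2}$, conditioning on $\mathcal F$ gives

$$
\begin{aligned}
\mathbb P[W_t\le J_t]\le\mathbb E\,\xi^{W_t-J_t}
&\le\exp\Bigl(-(1-\xi)(\Psi_*-5n^2)+\frac{\mu_0(1+\log d)}{\xi}\Bigr)\\
&\le\exp\bigl(-\Psi_*+5n^2+C\sqrt M\log d\bigr).
\end{aligned}
$$

Sum this over the $d^3$ multiples of $1/d$ in $[0,d^2)$. By Lemma 1, later fills have probability at most $Ce^{-cd^2}\le e^{-\Psi_*}$. Using (9), we obtain

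$$
\log P\le-\Psi_*+C\gamma Mn^{-3}.
$$

**(ii) Lower bound on $P^\circ$.** Fix a maximum clique, and put $h=n^{-4}$ and $h'=h^2/n$. Consider the transitions of the front and of the ask side, including sell orders inside the spread. Let $\mathcal E$ be the event that the first $m$ of these transitions are sell market orders, and that the $s$th waiting time lies in

$$
[h,h+h']\ \text{ if }v(s)\text{ is in the clique},\qquad [0,h']\ \text{ otherwise}.
$$

Along this path, the total rate of these transitions is at most $Cm$. Hence

$$
\mathbb P[\mathcal E]\ge(\mu_0h'e^{-Cm})^m\ge e^{-Cm^2}.\tag{12}
$$

On $\mathcal E$, the spread runs through $1,\dots,m$ in $m/n$ rounds of $n$ labels. Each round lasts between $\omega h$ and $\omega h(1+h)$, and gives at least time $h$ to each clique vertex. The front becomes empty at a time $T\ge2\lceil\log_2d\rceil$.

For $u\le T$, the interval $[T-u,T]$ contains at least $\lfloor u/(\omega h(1+h))\rfloor$ complete rounds. For the reversed path $z_T$, every clique vertex therefore satisfies

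$$
x_i(u)\ge u/\omega-h(1+u).
$$

Using $\max(a-b,0)^2\ge a^2-2ab$ for $a,b\ge0$, and summing over the edges of the clique, we get

$$
g(x(u))\ge\nu u^2/2-nhu(1+u).
$$

Moreover, $1-e^{-a}\ge ae^{-a}$ and $g(x(u))\le u^2$ imply

$$
g\bigl(1-e^{-\eta x(u)}\bigr)\ge\eta^2e^{-\eta u}g(x(u))\ge\eta^2\bigl(g(x(u))-\eta u^3\bigr).
$$

Integrate against $e^{-u}$ over $[0,T]$. Since $nh=\eta=n^{-3}$ and $\int_T^\infty u^2e^{-u}du\le C/d$, Lemma 2 yields

$$
\Psi(z_T)\le\Psi_*+C\gamma Mn^{-3}+4n^2.\tag{13}
$$

While the front is nonempty, the ask-side rates do not involve the deep levels. Thus $\mathcal E$ is conditionally independent of the deep arrival and cancellation times, given $\mathcal F$. On $\mathcal E$, the conditional probability that no deep order is live at $T$ is at least

$$
(1-de^{-T})\,e^{-\Psi(z_T)}\ge\tfrac12e^{-\Psi(z_T)}.
$$

In that case $S=d$ and $A=X_d=1$ at time $T$, and the next transition fills the agent with probability at least $c/d$. No order has arrived inside the spread. Combining this with (9), (12) and (13) gives

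$$
\log P^\circ\ge-\Psi_*-C\gamma Mn^{-3}.\qquad\square
$$

**Remark 2.** If the spread is frozen at any front level, only one coordinate of $x(u)$ is nonzero. By Lemma 2, the stationary deep volume is then $M+O(n^2)$, whatever that level is. The term containing $\omega$ in (8) comes from the motion of the spread.

We use two standard facts. Computing $\omega$ is NP-hard (Karp 1972). Under the exponential time hypothesis, it cannot be done in time $2^{o(n)}$ (Impagliazzo et al. 2001).

**Proposition 4.** *Fix a reference flow with $\alpha<1$, and fix $K>1$ and $\varepsilon>0$. The following hold for both $P$ and $P^\circ$, even for the initial state $A=X_1=\dots=X_d=1$.*

1. *Approximation within a factor $\exp(d^{1-\alpha-\varepsilon})$ is NP-hard.*
2. *Under the exponential time hypothesis, no deterministic polynomial-time algorithm achieves a factor $\exp\bigl(d^{1-\alpha}/(\log_2d)^{22}\bigr)$.*

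*Proof.* The input of Proposition 3 can be written in time polynomial in $d$, and is admissible for large $n$. Suppose that $\hat p$ is within a factor $\exp(d^{1-\alpha}n^{-11})$ of $p$. By (8) and (9), $-\log\hat p$ is within $C\gamma Mn^{-3}$ of $M-\gamma M(1-1/\omega)$. The values of this expression for $\omega=2,\dots,n$ are at least $\gamma Mn^{-2}$ apart. For large $n$, the nearest one identifies $\omega$.

For the first claim, take $d=n^a$ with a fixed integer $a\ge\max\{24/(1-\alpha),\,11/\varepsilon\}$. For the second, take $d=2^{\lceil\sqrt n\rceil}$. Then $(\log_2d)^{22}\ge n^{11}$, and we would obtain $\omega$ in time $2^{O(\sqrt n)}$. $\square$

### 4.4 Hardness of High-Precision Evaluation for Every $\alpha$

For $\alpha\ge1$, simulation has cost polynomial in $1/\varepsilon$. A useful semi-analytical formula should do better, with cost polynomial in $\log(1/\varepsilon)$ as in Proposition 1. The next result excludes this.

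**Proposition 5.** *Fix a reference flow with any $\alpha>0$, and fix $K>1$. Suppose that a deterministic algorithm computes $P$ on every input with absolute error at most $2^{-b}$, in time polynomial in $b$ and the input length. Then $\mathrm P=\mathrm{NP}$. The same holds for $P^\circ$.*

*Proof.* For $\alpha<1$, the probabilities in Proposition 3 are at least $e^{-Cd}$. So $O(d)$ digits give an estimate within a factor two, which identifies $\omega$ as above.

Assume now that $\alpha\ge1$. Take the graph flow with

$$
m=2n,\qquad d=2n+4|E|+1,\qquad \eta=n^{-7},
$$

in which each type occurs once. Put $k=n^7$. For $0\le r\le k$, consider the following initial state:

- $A=X_d=1$;
- levels $1,\dots,n$ are empty, and levels $n+1,\dots,2n$ hold one order each;
- the level of type $(e,B)$ holds $r$ orders if $|B|=1$, and $k-r$ orders otherwise.

Let $f_r(w)$ be the fill probability from this state when all arrival rates are multiplied by $w\in[0,1]$. We first recover $f_r(0)$ from admissible inputs, and then recover $\omega$ from these numbers.

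**(i) Removing the arrivals.** By Lemma 3 below, $|f_r^{(l)}|\le l!\,(C_1L_d)^l$ for all $l$. Since $L_d=O(\log d)$, we can choose an integer $J=O(\log d)$ with

$$
J\ge\max\{4C_1L_d,\ K/(K-1)\}.
$$

For rational $w\in[1-1/J,1]$ the tables are admissible, so the assumed algorithm evaluates $f_r(w)$. Lemma 4 in Appendix A then gives any polynomial number of digits of $f_r(0)$ in polynomial time.

**(ii) A moment identity.** When $w=0$, the two fill probabilities coincide. The single ask order disappears at the constant rate $\kappa:=1+\mu_0$, independently of the bid side. Run the bid side on its own. Let $x_i$ be the time spent at spread $n+i$, and put

$$
T=\sum_ix_i,\qquad p_i=e^{-\eta x_i}.
$$

Given $x$, the deep orders survive to time $T$ independently. An order of type $(e,B)$ survives with probability $e^{-T}\prod_{i\in B}p_i$.

After $T$, all cancellation rates equal one. If $l$ deep orders and the ask order remain, the agent is filled first with probability

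$$
\prod_{s=0}^l\frac{\mu_0+s}{\mu_0+s+\kappa}=c_0\,\mathbb E(1-U)^l,\qquad c_0:=\frac{\mu_0}{\mu_0+\kappa},
$$

where $U$ is an independent $\mathrm{Beta}(\kappa,\kappa)$ variable. Put $y=Ue^{-T}$ and

$$
Y_1=\prod_{\{i,j\}\in E}(1-yp_i)(1-yp_j),\qquad Y_0=\prod_{\{i,j\}\in E}(1-y)(1-yp_ip_j).
$$

Averaging over the surviving orders gives $f_r(0)=c_0\,\mathbb E[e^{-\kappa T}Y_1^rY_0^{k-r}]$. Therefore

$$
\Sigma:=\frac1{c_0}\sum_{r=0}^k(-1)^{k-r}\binom kr f_r(0)=\mathbb E\bigl[e^{-\kappa T}(Y_1-Y_0)^k\bigr].\tag{14}
$$

**(iii) Recovering the clique number.** For each edge,

$$
(1-yp_i)(1-yp_j)-(1-y)(1-yp_ip_j)=y(1-p_i)(1-p_j).
$$

Telescoping the products gives

$$
Y_1-Y_0=\sum_{\{i,j\}\in E}y(1-p_i)(1-p_j)R_{ij}\ge0.
$$

Here $R_{ij}$ is a product of $2|E|-2$ numbers in $[0,1]$, each within $\eta T$ of $1-y$. Also,

$$
\eta^2x_ix_j(1-\eta T)\le(1-p_i)(1-p_j)\le\eta^2x_ix_j.
$$

Define $\Phi(x,U):=y(1-y)^{2|E|-2}g(x)$. Since $y\le e^{-T}$ and $g(x)\le T^2$,

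$$
\bigl|\eta^{-2}(Y_1-Y_0)-\Phi\bigr|\le(n^2+1)\,\eta\,T^3e^{-T}\le Cn^{-5}.\tag{15}
$$

Write $y=e^{-t}$, so that $t\ge T$. By (3), the maximum of $\Phi$ over $x\in[0,\infty)^n$ and $U\in[0,1]$ equals $\nu D/2$, where

$$
D:=\max_{t\ge0}\ t^2e^{-t}(1-e^{-t})^{2|E|-2}\le1.
$$

Taking $t=\log(4|E|)$ shows that $D\ge1/(4n^2)$. For large $n$, the maximizing $t$ is therefore at most $n$. So $\Phi$ has a maximizer $(x^*,1)$ with $\sum_ix_i^*\le n$.

The derivative of $y(1-y)^{2|E|-2}$ is a difference of two binomial probabilities, and so has absolute value at most one. Each partial derivative of $\Phi$ is thus bounded by $(T^2+T)e^{-T}\le C$. Hence $\Phi\ge\nu D/2-Cn^{-5}$ on the event

$$
U\ge1-n^{-6},\qquad x_i\in[x_i^*,\,x_i^*+n^{-6}]\quad(1\le i\le n).
$$

The conditions on $x$ hold if the $n$ front orders are removed by market orders with these waiting times. This has probability at least $(\mu_0n^{-6})^ne^{-(n+\mu_0)(n+1)}$. The condition on $U$ has probability at least $cn^{-6\kappa}$.

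The measure $e^{-\kappa T}d\mathbb P$ thus gives the event mass at least $e^{-Cn^2}$, and its total mass is at most one. As $k=n^7$, the $L^k$ norm of $\Phi$ under this measure is within $Cn^{-5}$ of $\nu D/2$. By (14), (15) and Minkowski's inequality,

$$
\bigl|\eta^{-2}\Sigma^{1/k}-\nu D/2\bigr|\le Cn^{-5}.\tag{16}
$$

The possible values of $\nu D/2$ are at least $n^{-4}/8$ apart. A grid search on $[0,n]$ gives $D$ to within $n^{-5}$. By step (i), we can compute every $f_r(0)$ to within $c_0(\eta^2n^{-5}/2)^k$ in polynomial time. This gives $\Sigma$ to within $(\eta^2n^{-5})^k$. After replacing a negative estimate by zero, we obtain $\eta^{-2}\Sigma^{1/k}$ to within $n^{-5}$. For large $n$, (16) now determines $\omega$. $\square$

**Lemma 3.** *Take admissible tables and an initial state with $A(0)=1$. Let $f(w)$ be $P$, or $P^\circ$, after all arrival rates are multiplied by $w$. Then $f\in C^\infty[0,1]$, and $|f^{(l)}|\le l!\,(C_1L_d)^l$ for all $l\ge0$. The constant $C_1$ depends only on the reference flow and $K$.*

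*Proof.* See Appendix B. $\square$

## 5 Conclusion

Among admissible flows, the obstacle to efficient formulas at arbitrary depth is spread dependence behind the best quotes. Without it, the recursion (4)–(6) computes fill probabilities to high precision in polynomial time. With an arbitrarily small fixed allowance for it, that task is NP-hard. Simulation still gives good relative accuracy when $\alpha\ge1$. When $\alpha<1$, even a factor $\exp(d^{1-\alpha-\varepsilon})$ is NP-hard to achieve.

The lower bounds concern the worst case over rate tables as the depth grows, and we have not optimized the exponents in the reductions. They do not show that a particular calibration with a few price levels is difficult. It remains open which further restrictions on the tables, such as monotonicity in the spread, restore efficient computation.

## Appendix A Numerical Method for Extrapolation

**Lemma 4.** *Let $J\ge2$ be an integer, and let $f\in C^\infty[0,1]$ satisfy $|f^{(l)}|\le l!\,(J/4)^l$ for all $l\ge0$. Suppose that $f$ can be queried to any prescribed accuracy at rational points of $[1-1/J,1]$. Then $f(0)$ can be computed to within $2^{-b}$, with running time and requested numbers of digits polynomial in $b$ and $2^J$.*

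*Proof.* Let $I_i=[1-i/J,\,1-(i-1)/J]$ and $k\ge2$. Suppose that $f$ is known to within $2^{-6k}$ at $k+1$ equally spaced points of $I_i$, including its endpoints. Evaluate the interpolating polynomial at a rational point of $I_{i+1}$.

With exact data, the Lagrange remainder is at most $(J/4)^{k+1}(2/J)^{k+1}=2^{-k-1}$. The absolute values of the Lagrange basis polynomials sum to at most

$$
\sum_{l=0}^k\frac{(2k)^k}{l!\,(k-l)!}=\frac{(4k)^k}{k!}\le(4e)^k\le2^{4k}.
$$

The errors in the data thus contribute at most $2^{-2k}\le2^{-k-2}$. After rounding to $k+2$ binary digits, the total error is at most $2^{-k}$.

We may assume that $b\ge2$. Apply this step for $i=1,\dots,J-1$ with $k=6^{J-1-i}b$. Queries supply the data for the first step, and each step supplies the data for the next. The last step gives $f(0)$ to within $2^{-b}$. Every step uses $O(6^Jb)$ nodes and digits. $\square$

## Appendix B Proofs

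### B.1 Lemma 1

We use a Lyapunov function, as Abergel and Jedidi (2013) do for books with proportional cancellations. Arrival rates are bounded, so the chain does not explode. Put

$$
\bar\lambda=K\ell_1,\qquad q=\lceil2\bar\lambda/\underline\theta\rceil,\qquad \Delta_a=q^{\max(q-a,0)},\qquad V(a)=\sum_{i=1}^a\Delta_i.
$$

Then $a\le V(a)\le Ca$. Considering $a<q$ and $a\ge q$ separately gives $\bar\lambda\Delta_{a+1}\le\underline\theta a\Delta_a/2$ for all $a\ge1$.

Set $V=0$ from time $\zeta$ onward. Market orders and stopping can only decrease $V$. Its drift at $A=a$ is therefore at most

$$
\bar\lambda\Delta_{a+1}-\underline\theta a\Delta_a\le-\underline\theta a/2\le-cV(a).
$$

Hence $e^{ct}V(A(t))\mathbf 1_{\{t<\zeta\}}$ is a nonnegative supermartingale, which proves the bound. No lower bound on the arrival rates was used. $\square$

### B.2 Lemma 3

For $P^\circ$, we also stop the chain when a bid arrives inside the spread. Lemma 1 remains valid for this earlier stopping time, which we again call $\zeta$.

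Write the generator as $\mathcal G_0+w\mathcal B$, where $\mathcal B$ contains all limit order arrivals. For functions on the unstopped states, extended by zero after an unsuccessful stop, use the norm $\|u\|=\sup|u|/A$. Arrivals have total rate at most $CL_d$, increase $A$ by at most one, and never cause a fill. Thus $\|\mathcal B\|\le CL_d$. By Lemma 1, the operator

$$
\mathcal R_wu:=\mathbb E^w\int_0^\zeta u(A(t),X(t))\,dt
$$

has norm at most $C$, uniformly in $w\in[0,1]$. Hence $\|\mathcal R_w\mathcal B\|\le C_1L_d$.

Let $u_w$ be the fill probability as a function of the initial state, so that $\|u_w\|\le1$. The function $u_{w'}$, with value one at a fill, is bounded and harmonic for $\mathcal G_0+w'\mathcal B$. Applying Dynkin's formula to it under the parameter $w$, and letting time tend to infinity, gives

$$
u_{w'}=u_w+(w'-w)\,\mathcal R_w\mathcal B\,u_{w'}.
$$

For $w,w'\in[0,1]$ with $|w'-w|<1/(C_1L_d)$, it follows that

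$$
u_{w'}=\sum_{l\ge0}(w'-w)^l(\mathcal R_w\mathcal B)^lu_w.
$$

Evaluating this series at a state with $A=1$ proves the lemma. $\square$
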